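# Lower bounds for adapting the memory of the two-point stepsize gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-point stepsize gradient algorithm is sensitive to the memory $M$ of its nonmonotone line search, which led Dai and Zhang to choose the reference value adaptively. This paper determines how far adaptation can go in the worst case, for smooth strongly convex functions with a sufficiently large condition number $\kappa$. If their stepsizes and backtracking are kept, every deterministic rule for choosing reference values not below the current function value is as slow, in order, as steepest descent on some problem that a fixed memory solves exactly within eight evaluations. We then allow arbitrary randomized methods. Suppose that some unknown $M\leqslant K$ reaches relative error $\varepsilon\leqslant1/\kappa$ within $T$ evaluations. In unrestricted dimension, the number of evaluations needed to reach the same error is $\Theta(\min\{KT,\,T^2,\,\sqrt\kappa\ln(1/\varepsilon)\})$.

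**Keywords:** unconstrained optimization, two-point stepsize gradient method, nonmonotone line search, oracle complexity

**AMS subject classification:** 65K05, 90C25, 90C60

## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is smooth and strongly convex. With $g_k=\nabla f(x_k)$, the two-point stepsize gradient method of Barzilai and Borwein [2] is
$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^{\mathrm T}(g_k-g_{k-1})}. \tag{1.2}$$
It can cycle on such functions [4]. Following Raydan [15], it is usually combined with the line search of Grippo, Lampariello and Lucidi [9], which compares each trial value with the reference value
$$f_{\mathrm r}=\max_{0\leqslant i<\min\{k,M\}}f(x_{k-i}). \tag{1.3}$$

The cost of the resulting algorithm can vary greatly with the memory $M$. For this reason Dai and Zhang [8] replaced (1.3) by an adaptive rule. On each of their 26 test problems, their ATSG algorithm used no more evaluations than the SPG2 algorithm of [3] with $M=10$. Further rules for the reference value were given in [7,10,19]. One may therefore ask whether a good enough rule, or any other method, can do nearly as well on every problem as the memory that is best for that problem.

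We show that it cannot, and we find the order of the loss. Theorem 3.2 concerns reference rules. Each deterministic rule needs order $\kappa\ln(1/\varepsilon)$ iterations, as $\varepsilon\to0$, on a problem that some $M\leqslant3$ solves within eight evaluations. A similar statement holds for randomized rules.

Theorem 4.3, the main result, concerns all methods. If an unknown $M\leqslant K$ succeeds within $T$ evaluations, one can either try all the memories or disregard them and use an accelerated gradient method. For large $\kappa$, $\varepsilon\leqslant1/\kappa$ and unrestricted dimension, the better of these two strategies is optimal up to an absolute constant. In particular, $T$ evaluations with the best memory can become order $T^2$ evaluations when that memory is unknown.

The classical lower bounds [13,14] do not answer this question, because they do not provide a memory that is fast on the hard function. The same is true of the known slow trajectories of (1.2) on quadratics [12,18]. Carmon and Hinder [6] bound the price of not knowing problem parameters in stochastic optimization, measured against minimax rates. They note that in this sense adaptation is almost free for smooth problems with exact gradients. Our comparison is with the best run on the same problem. Bounds of that kind are known for switching among algorithms whose runs say nothing about each other [11]. Here, however, all runs explore one strongly convex function, so every gradient constrains their common minimizer, and a method may combine gradients from different runs. We know of no earlier lower bound relative to the best memory.

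## 2. Reference rules and the cost of adaptation

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, and smooth means $C^\infty$. Let $\mathcal F(\kappa)$ be the set of problems $(f,x_1)$, in any dimension, such that $f$ is smooth and $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ everywhere for some $\mu>0$. The minimizer is $x^*$. A point $x$ is an *$\varepsilon$-solution* if $\|x-x^*\|\leqslant\varepsilon\|x_1-x^*\|$. An *evaluation* supplies $f$ and, if wanted, $\nabla f$ at one point.

A *reference rule* assigns to each trial step from $x_k$ a number $f_{\mathrm r}\in[f(x_k),+\infty]$. It may use everything observed so far, and it may be randomized. The remaining parts of the following algorithm are those used for both ATSG and SPG2 in [8, section 4].

**Algorithm 2.1** (Two-point stepsize gradient algorithm with a reference rule).

Step 0. Given $x_1$, $0<\delta\leqslant1/20$, $0<\alpha_{\min}\leqslant1/2$ and $\alpha_{\max}\geqslant10$, set $k:=1$ and $\alpha_1^{(1)}=1/\|g_1\|_\infty$.

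Step 1. Stop if $g_k=0$. Otherwise set $\alpha:=\alpha_k^{(1)}$.

Step 2 (Test). Obtain $f_{\mathrm r}$ from the rule, and go to Step 4 if
$$f(x_k-\alpha g_k)\leqslant f_{\mathrm r}-\delta\alpha\|g_k\|^2. \tag{2.1}$$

Step 3 (Backtrack). Compute
$$\bar\alpha=\frac{\alpha^2\|g_k\|^2}{2\,[f(x_k-\alpha g_k)-f(x_k)+\alpha\|g_k\|^2]}. \tag{2.2}$$
If $\alpha>0.1\alpha_k^{(1)}$ and $0.1\alpha_k^{(1)}\leqslant\bar\alpha\leqslant0.9\alpha$, set $\alpha:=\bar\alpha$; otherwise halve $\alpha$. Return to Step 2.

Step 4 (Update). Set $x_{k+1}=x_k-\alpha g_k$ and $k:=k+1$. Let $\alpha_k^{(1)}$ be the projection of the stepsize (1.2) onto $[\alpha_{\min},\alpha_{\max}]$, and return to Step 1.

We write GLL($M$) for algorithm 2.1 with the rule (1.3). ATSG is another instance, and the values $\delta=10^{-4}$, $\alpha_{\min}=10^{-30}$, $\alpha_{\max}=10^{30}$ of [8] are admissible. A trial step is called *forced* if it satisfies (2.1) with $f_{\mathrm r}=f(x_k)$. Every rule accepts a forced step.

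Replacing $(f,x_1)$ by $(s^2f(\cdot/s),sx_1)$, where $s>0$, multiplies $g_1$ by $s$. It preserves Hessian bounds, relative errors, the test (2.1) and the stepsize formulas (1.2) and (2.2). In the constructions below we may therefore prescribe $\alpha_1^{(1)}$ freely and rescale afterwards.

Let $\mathcal F(\kappa,K,T,\varepsilon)$ consist of the problems in $\mathcal F(\kappa)$ on which, for at least one $M\leqslant K$, an $\varepsilon$-solution occurs among the first $T$ points evaluated by GLL($M$). A *method* is told $x_1,\mu,\kappa,K,T,\varepsilon$ and chooses evaluation points anywhere in $\mathbb R^n$, adaptively and possibly at random. We denote by $N^*(\kappa,K,T,\varepsilon)$ the least $N$ for which some method, on every problem of this class, has an $\varepsilon$-solution among its first $N$ points with probability at least $1/2$.

The symbols $c_j,\Lambda_j,\kappa_0$ denote positive absolute constants.

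## 3. A lower bound for adaptive line searches

We first build a cycle of the iteration (1.2) that can be left only by rejecting a step. The time of the first rejection selects one of $m$ exits, and the destination of each exit can be prescribed. The cycle is a deformation into higher dimension of the one-dimensional cycle of Burdakov, Dai and Huang [4]. Prescribing values and gradients first and interpolating afterwards is a standard technique; see [16].

**Lemma 3.1.** There are $c_0\leqslant10^{-3}$ and $\Lambda_0$ with the following property. Let $0<\mu\leqslant c_0$, let $E$ be smooth on $\mathbb R^d$, and let $\xi_1,\dots,\xi_m\in\mathbb R^d$ satisfy $\|\xi_i\|\leqslant c_0$ and $\|\nabla E\|\leqslant1$ on the segments $[0,\xi_i]$. Suppose that the pair
$$\big(\|\xi_i\|,\ \xi_i^{\mathrm T}\nabla E(\xi_i)\big) \tag{3.1}$$
is the same for all nonzero $\xi_i$. Then there is a smooth convex function $G$ on $\mathbb R^{2m+1}\times\mathbb R^d$, determined by $\mu$, the $\xi_i$, $\nabla E(0)$ and (3.1), with $\nabla^2G\preceq\Lambda_0I$ and $G(x)=0$ for $\|x\|\leqslant2c_0$, such that algorithm 2.1 behaves as follows on
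$$f(x',\xi)=G(x',\xi)+\tfrac\mu2\|x'\|^2+E(\xi), \tag{3.2}$$
for a suitable $\alpha_1^{(1)}$ and a suitable $x_1$ of norm 2.

(i) Under any rule, either no trial is ever rejected, or the first rejection occurs at an iteration $2i+1$ with $i\geqslant1$. In the second case the run *takes exit $i$*: it reaches $x_{2i+3}=(0,\xi_i)$ with its $(2i+4)$th evaluation, the index of $\xi$ being read modulo $m$. All iterates before the exit have norm at least $1/10$.

(ii) If $\xi_i\neq0$, the first trial stepsize at $x_{2i+3}$ is 1.

(iii) GLL($2i-1$) and GLL($2i$) take exit $i$.

(iv) The initial data, and everything observed up to the first rejection, depend only on $m$, $d$, $E(0)$ and (3.1).

*Proof.* *The cycle.* For $c\leqslant1$ close to 1, let $a=a(c)$ solve
$$q\,(a+c)=(1-a)(1+c)(1+ac),\qquad q:=1+a^2+2ac. \tag{3.3}$$
At $c=1$ this reads $(1+a)(a^2+4a-1)=0$. We take the continuous branch through the simple root $\sqrt5-2$, and put $t=q/(a(a+c))$.

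Let $e_0,\dots,e_{2m}$ be the standard basis of $\mathbb R^{2m+1}$. For $1\leqslant i\leqslant 2m$, with subscripts of points extended periodically, define
$$A_i=(-1)^i\sqrt c\,e_0+\sqrt{1-c}\,e_i,\qquad B_i=aA_i,\qquad C_i=0.7B_i+0.3A_{i+1},$$
and let $S=2A_1$, $O=0$. Thus $\|A_i\|=1$ and $A_i^{\mathrm T}A_{i+1}=-c$. To each of these points $P$ we attach a value $F_P$ and a vector $g_P$:

| $P$ | $O$ | $C_i$ | $B_i$ | $A_i$ | $S$ |
|---|---|---|---|---|---|
| $F_P$ | $0$ | $0.05$ | $0.15$ | $0.15+\frac23q$ | $4$ |
| $g_P$ | $0$ | $tC_i$ | $B_i-A_{i+1}$ | $(1+c)A_i$ | $\frac{(1+c)(2-a)}{1-a}A_1$ |

The moves $S\to A_1$, $A_i\to B_i$, $B_i\to A_{i+1}$ and $C_i\to O$ are steps along $-g_P$ with the respective stepsizes
$$\frac{1-a}{(1+c)(2-a)},\qquad\frac{1-a}{1+c},\qquad1,\qquad\frac1t. \tag{3.4}$$
For the moves $S\to A_1$, $A_i\to B_i$, $B_i\to A_{i+1}$ and $B_i\to C_i$, the quotient $(g_Q-g_P)^{\mathrm T}(Q-P)/\|Q-P\|^2$ of a move $P\to Q$ equals, respectively,
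$$\frac{1+c}{1-a},\qquad 1,\qquad 1+\frac{(1+c)(1+ac)}q=\frac{1+c}{1-a},\qquad t.$$
The third value uses (3.3). The fourth follows from $(tB_i-g_{B_i})^{\mathrm T}g_{B_i}=ta(a+c)-q=0$. Hence, on arrival at each point, (1.2) produces the stepsize that (3.4) lists for that point.

*Convexity of the data.* Put $\Delta(P,Q)=F_Q-F_P-g_P^{\mathrm T}(Q-P)$. At $c=1$ all points lie on one line, and the data are part of a set symmetric about $O$. To three decimals they are:

| $P$ | $O$ | $C_i$ | $B_i$ | $A_i$ | $S$ |
|---|---|---|---|---|---|
| distance from $O$ | 0 | 0.135 | 0.236 | 1 | 2 |
| value | 0 | 0.050 | 0.150 | 1.169 | 4 |
| outward slope | 0 | 0.706 | 1.236 | 2 | 4.618 |

The chords between consecutive columns have slopes $0.371$, $0.987$, $1.333$ and $2.831$, which strictly interlace the last row. So $\Delta(P,Q)>0$ at $c=1$ whenever $P$ and $Q$ occupy different positions there.

Two points have the same position at $c=1$ only if they have the same letter and their indices $i\ne j$ have the same parity. For the letters $A$, $B$ and $C$, the value of $\Delta$ is then $1-c$ times $1+c$, $a^2$ and $t(0.49a^2+0.09)$, respectively. This is positive for $c<1$.

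At $c=1$ the ratios $(F_P-F_Q)/g_P^{\mathrm T}(P-Q)$ for the moves
$$S\to A_1,\qquad A_i\to B_i,\qquad B_i\to C_i,\qquad C_i\to O \tag{3.5}$$
are about $0.61$, $0.67$, $0.22$ and $0.53$. Also $(F_S-F_{A_i})/q>1$.

All these quantities are given by finitely many continuous functions of $c$, from a list that does not depend on $m$. We can therefore fix an absolute $c<1$ such that:

- $\Delta(P,Q)$ has a positive absolute lower bound for $P\neq Q$;
- the five ratios just listed exceed $1/5$;
- all points other than $O$ have norm at least $1/10$;
- the numbers (3.4), multiplied by $t$, lie in $[1,6]$.

*The function.* Define $\theta$ by
$$\theta t=1-\frac{\xi_i^{\mathrm T}\nabla E(\xi_i)}{\|C_1\|^2+\|\xi_i\|^2} \tag{3.6}$$
for any nonzero $\xi_i$, and by $\theta t=1$ if there is none. Then $|\theta t-1|\leqslant100c_0\leqslant0.1$. Let $\ell_O=0$, and for $P\neq O$ let
$$\ell_P(x',\xi)=\theta F_P-\tfrac\mu2\|P\|^2+(\theta g_P-\mu P)^{\mathrm T}(x'-P)-(\nabla E(0)+\theta t\,\xi_P)^{\mathrm T}\xi,$$
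where $\xi_P=\xi_i$ if $P=C_i$ and $\xi_P=0$ otherwise. The gradients of these affine functions have an absolute bound $b_0$. If $c_0$ is small, there is an absolute $\Delta_1>0$ such that
$$\ell_Q(Q,0)-\ell_P(Q,0)=\theta\Delta(P,Q)-\tfrac\mu2\|P-Q\|^2\geqslant\Delta_1\qquad(P\neq Q).$$

With $\lambda_0=\Delta_1/(5b_0^2)$, consider the Moreau envelope
$$G_1(x)=\min_{\tilde x}\Big\{\max_P\big[\ell_P(\tilde x)+\tfrac{\lambda_0}2\|\nabla\ell_P\|^2\big]+\tfrac1{2\lambda_0}\|x-\tilde x\|^2\Big\}.$$
It is convex, and its gradient is $1/\lambda_0$-Lipschitz. Let $\|x-(P,0)\|\leqslant\Delta_1/(4b_0)$. At $\tilde x=x-\lambda_0\nabla\ell_P$ the inner maximum is attained by $P$, because
$$2b_0\Big(\frac{\Delta_1}{4b_0}+\lambda_0b_0\Big)+\frac{\lambda_0b_0^2}2=\Delta_1.$$
This $\tilde x$ is therefore the minimizer, and $G_1(x)=\ell_P(x)$.

Let $G$ be the convolution of $G_1$ with a smooth radial probability density supported in the ball of radius $\Delta_1/(8b_0)$. Then $G=\ell_P$ within that distance of $(P,0)$. The stated properties of $G$ follow with $\Lambda_0=1/\lambda_0$ and $c_0\leqslant\Delta_1/(16b_0)$.

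*The run.* For $P\ne O$ we now have
$$f(P,0)=\theta F_P+E(0),\qquad\nabla f(P,0)=\theta\,(g_P,\,-t\xi_P). \tag{3.7}$$
The stepsizes (3.4) are thus divided by $\theta$, and they lie in $[1/2,10]$. Start at $x_1=(S,0)$ with the first of them. The first three moves in (3.5) are forced. Until the first rejection, therefore, $x_{2i}=(A_i,0)$ and $x_{2i+1}=(B_i,0)$.

The first trial from $B_i$ has $\alpha\|g\|^2=\theta q$ and raises $f$ by $\frac23\theta q$. If it is rejected, (2.2) gives $\bar\alpha=0.3\alpha$, and the run moves to $(C_i,0)$. By (3.7), the next trial has stepsize $1/(\theta t)$ and leads to $(0,\xi_i)$. It lowers $f$ by at least $0.05\theta-c_0$, while $\alpha\|g\|^2\leqslant\theta t(\|C_i\|^2+c_0^2)$. For small $c_0$ it is forced, by the last ratio in (3.5). This proves (i), and (iv) follows from (3.6) and (3.7).

For the exit step $s=(-C_i,\xi_i)$, the change in the gradient is $\theta ts+(0,\nabla E(\xi_i))$. So (3.6) gives (ii).

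Finally, GLL($M$) accepts the move $B_j\to A_{j+1}$ exactly when its window still contains $x_1$, that is, when $2j+1\leqslant M$. This proves (iii). $\square$

We now send some exits to the minimizer and the others to the well-known slow trajectory of (1.2) on a two-dimensional quadratic; see [12,18].

**Theorem 3.2.** There are $\kappa_0,c_1,\Lambda_1$ such that the following holds for all $\kappa\geqslant\kappa_0$ and $m\geqslant2$. Call a run *slow* if
$$\|x_k-x^*\|\geqslant c_1(1-\Lambda_1/\kappa)^k\,\|x_1-x^*\|\quad\text{for all }k. \tag{3.8}$$

(a) For every $\mathcal I\subseteq\{1,\dots,m\}$ there is a problem in $\mathcal F(\kappa)$, of dimension $2m+3$, with the following property for $1\leqslant i\leqslant m$. If $i\in\mathcal I$, then GLL($2i-1$) and GLL($2i$) stop at $x^*$ after $2i+4$ evaluations. If $i\notin\mathcal I$, both are slow.

(b) For every reference rule there is such a problem, with $\mathcal I$ a singleton, on which the rule is slow with probability at least $1-1/m$.

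*Proof.* Put $\Lambda_1=\Lambda_0+2$ and $\mu=\Lambda_1/\kappa$. Apply lemma 3.1 with
$$E(u,v)=\tfrac12\big(\mu u^2+(2-\mu)v^2\big),\qquad \xi_i=\begin{cases}0,&i\in\mathcal I,\\ \frac{c_0}2\big(1,\frac\mu{2-\mu}\big),&i\notin\mathcal I.\end{cases}$$
Then $\mu I\preceq\nabla^2f\preceq\Lambda_1I$ and $x^*=0$.

At a nonzero $\xi_i$ the two components of $\nabla E$ are equal. A unit step multiplies them by $1-\mu$ and $-(1-\mu)$, so successive gradients are orthogonal. Consequently each unit step lowers $f$ by $\|g_k\|^2/2$ and is forced, and (1.2) returns the stepsize 1 again. Every run that takes such an exit, or takes no exit, satisfies (3.8) with $c_1=c_0/4$. This proves (a).

By lemma 3.1(iv), the exit taken by a given rule has the same distribution for all singletons $\mathcal I$. Some residue $i$ modulo $m$ has probability at most $1/m$, and $\mathcal I=\{i\}$ proves (b). $\square$

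For a deterministic rule, the case $m=2$ gives the statement about eight evaluations made in the introduction.

The order $1/\kappa$ in (3.8) cannot be reduced for all rules. Indeed, if $\alpha_{\max}\geqslant1/(\kappa\mu)$, the accepted stepsizes of GLL(1) are at least $1/(10\kappa\mu)$ from the second iteration on. Each of these iterations multiplies $f-f(x^*)$ by at most $1-\delta/(5\kappa)$.

The theorem applies to the two algorithms compared in [8]. With the parameters $L=3$, $M=8$, $P=40$ used there, ATSG resets its reference value at iteration 6 and, if it is still on the cycle, at iteration 9. By then $x_1$ has left its window, so it takes exit 3 or 4. For $m=5$ and $\mathcal I=\{5\}$, we obtain a problem in $\mathbb R^{13}$ that GLL(10) solves in 14 evaluations while ATSG is slow. The choice $\mathcal I=\{3,4\}$ reverses the comparison.

## 4. A sharp lower bound for arbitrary methods

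A general method can return to the cycle and try another exit. To make this expensive, we attach to each exit a long path whose directions can only be discovered in order. One path ends at a point whose gradient reveals $x^*$. Without that gradient, the method faces a version of Nesterov's hard quadratic [14, section 2.1].

Hiding a chain behind thresholds and random directions is a device of [5,17], and placing the answer at a location that is hard to find recalls the cheat sheets of [1]. The additional difficulty here is that evaluating $f$ at a sum of points, one from each path, could advance all paths at once. We prevent this by cutting off the informative terms outside a cone. The next lemma does so while preserving enough convexity.

Given $0<\eta\leqslant\nu/100$, let $\varphi$ be the convolution of $t_+^2=\max\{t,0\}^2$ with a smooth even probability density supported in $[-\eta,\eta]$. Then $0\leqslant\varphi''\leqslant2$ and
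$$t_+^2\leqslant\varphi(t)\leqslant(t+\eta)_+^2,\qquad2t_+\leqslant\varphi'(t)\leqslant2(t+\eta)_+,\qquad\varphi'(t)=2t\ \text{ for }t\geqslant\eta. \tag{4.1}$$
For a scalar $w$ and a vector $p$, put
$$\rho=\rho(p)=\sqrt{\|p\|^2+\nu^2},\qquad\Omega=\{(w,p):\rho\leqslant4w\},\qquad\Psi=\varphi(\rho-2w)+\varphi(-2\rho-w).$$
Fix a smooth function $\chi$ that equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$.

**Lemma 4.1.** For every $R$ there are $R_1,R_2$, depending only on $R$, with the following property. Let $b(w,p)$ be smooth and convex, with
$$|b|\leqslant Rw^2,\qquad\|\nabla b\|\leqslant Rw,\qquad\|\nabla^2b\|\leqslant R\qquad\text{on }\Omega. \tag{4.2}$$
Let $\hat b=\chi(\rho/w)\,b+R_1\Psi$, where the first term is taken to be zero outside $\Omega$. Then $\hat b$ is smooth, $\hat b=b$ where $\rho\leqslant3w/2$, $\|\nabla^2\hat b\|\leqslant R_2$, and $\hat b+R_2w^2/2$ is convex.

*Proof.* We first check that $0\leqslant\partial\Psi/\partial\rho\leqslant10\rho$ for $\rho\geqslant\nu$. If $-2\rho-w\leqslant-\eta$, only the first term of $\Psi$ contributes, and its argument is at most $5\rho-2\eta$. Otherwise $\rho-2w\geqslant\eta$, and (4.1) gives $10\rho-4\eta\leqslant\partial\Psi/\partial\rho\leqslant10\rho$.

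Now $\Psi$ is convex in $(\rho,w)$, and $\rho$ is convex in $p$ with $\|\nabla\rho\|\leqslant1$ and $\|\nabla^2\rho\|\leqslant1/\rho$. Hence $\Psi$ is convex in $(w,p)$, with Hessian of norm at most 30. It vanishes where $\rho\leqslant3w/2$.

On $\Omega$ we have $w\geqslant\nu/4$, so the cutoff is smooth. Its first and second derivatives are $O(1/w)$ and $O(1/w^2)$. By (4.2), the Hessian of $\chi(\rho/w)b$ has norm at most some $R'$ depending only on $R$.

Convexity of $\hat b$ can fail only where $3w\leqslant\rho\leqslant4w$. There $\Psi$ equals $(\rho-2w)^2$ plus a constant. Its second derivative in a direction $(\dot w,\dot p)$, with $\dot\rho=\nabla\rho^{\mathrm T}\dot p$, is
$$2(\dot\rho-2\dot w)^2+2\Big(1-\frac{2w}\rho\Big)\big(\|\dot p\|^2-\dot\rho^2\big)\geqslant\tfrac23\|\dot p\|^2-8\dot w^2.$$
It suffices to take $R_1=3R'/2$ and $R_2=R'+30R_1$. $\square$

**Proposition 4.2.** There are $\kappa_0,c_2,c_3$ with the following property. Let $\kappa\geqslant\kappa_0$, and let the positive integers $m,h,N$ satisfy $m(h-1)\geqslant2^{13}N$. Then there is a random problem, taking finitely many values in $\mathcal F(\kappa)$ with common $n$, $\mu$ and $x_1$, such that:

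(a) for each of its values, some GLL($M$) with $M\leqslant2m-1$ stops at $x^*$ within $2m+h+4$ evaluations;

(b) for every method, even one that receives derivatives of all orders, with probability at least $3/4$ each of its first $N$ points $x$ satisfies
$$\|x-x^*\|\geqslant c_2\kappa^{-3/4}\exp\big(-c_3(h+N)/\sqrt\kappa\big)\,\|x_1-x^*\|. \tag{4.3}$$

*Proof.* *Parameters.* Let $\mu=\Lambda_2/\kappa$. The absolute constants $\Lambda_2$ and $u_1>0$ are fixed below, and $\kappa_0$ is taken large enough to make $\mu$ as small as needed; in particular $\mu\leqslant c_0$. Let $r\in(0,1)$ solve $(1-r)^2=\mu r$, and put $\beta=1-r$ and $\gamma=\sqrt\mu$. Then $r\geqslant1/2$ and $\gamma/2\leqslant\beta\leqslant\gamma$. Define
$$u_j=r^{j-1}u_1,\qquad w_j=\gamma u_j,\qquad\nu=w_{h+1},\qquad J=N+2,$$
$$\zeta=\frac{\nu\sqrt\beta}{300},\qquad\tau_j=\frac{\zeta\beta r^j}2,\qquad\eta=\frac{\tau_J}4.$$
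We use these $\nu$ and $\eta$ in lemma 4.1.

Write $\xi=(u,p)$, with $u\in\mathbb R$ and $p=(v,z)$. The vector $v$ consists of blocks indexed by $(i,j)$, $1\leqslant i\leqslant m$, $1\leqslant j\leqslant h$. The vector $z$ consists of $J$ blocks. Each block has $n_0$ coordinates, where $n_0$ is chosen at the end. Vectors in the $v$- or $z$-space are also regarded as vectors in the $p$-space.

In each block we select one coordinate vector, called its *key*. The keys are $e_{ij}$ in the $v$-space and $e'_j$ in the $z$-space. They form $m+1$ chains, each ordered by $j$. The first key of each chain is fixed. All other keys, and an index $i^*\in\{1,\dots,m\}$, are independent and uniformly distributed.

*The chain that hides the minimizer.* Put $z_j=z^{\mathrm T}e'_j$ for $1\leqslant j\leqslant J$, and introduce the constants $z_0=\zeta$ and $z_{J+1}=\zeta r^{J+1}$. Let
$$b_1(w,z)=\sum_{j=0}^J\varphi(z_j-z_{j+1}-\tau_j). \tag{4.4}$$
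This convex function does not depend on $w$, and its Hessian has norm at most 8. Near $z=0$ only the term $j=0$ is nonzero. At $z=0$ its value is at most $\zeta^2$ and its gradient has norm at most $2\zeta$. Since $\zeta\leqslant w$ and $\|z\|\leqslant4w$ on $\Omega$, condition (4.2) holds with an absolute $R$. Hence $H(z)=\hat b_1(\nu,z)$ is convex, with an absolute bound on its Hessian. The vector $\nabla H(0)$ is not random.

Let $z^*=\zeta\sum_{j=1}^Jr^je'_j$. Then $\|z^*\|\leqslant\zeta/\sqrt\beta$, so that
$$\|z^*\|+\|\nabla H(0)\|\leqslant\nu/100. \tag{4.5}$$
Near $z^*$ we have $H=b_1$, and at $z^*$ the $j$th argument in (4.4) equals $\tau_j\geqslant\eta$. The derivative of $H$ along $e'_j$ is therefore $2\tau_j-2\tau_{j-1}=-\mu\zeta r^j$. It follows that $z^*$ minimizes $H(z)+\frac\mu2\|z\|^2$.

*The paths.* Define
$$\omega_{ij}=(1-\mu)e_{ij}-re_{i,j+1}-\frac{\nabla H(0)}{w_j}\qquad(1\leqslant i\leqslant m,\ 1\leqslant j<h),$$
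$$\omega_*=(1-\mu)e_{i^*h}-\frac{\nabla H(0)+z^*}{w_h},$$
and, summing over all these vectors,
$$b_2(w,p)=\sum_\omega\varphi\big(\omega^{\mathrm T}p-(\tfrac12-\mu)w\big). \tag{4.6}$$
The keys of the term $\omega_{ij}$ are $e_{ij}$ and $e_{i,j+1}$. The key of the term $\omega_*$ is $e_{i^*h}$.

Say that a point *exposes* a coordinate of $v$ if that coordinate has absolute value at least $\rho(p)/32$. A point exposes at most $2^{10}$ coordinates of $v$. If $(w,p)\in\Omega$ exposes no key of a term, then by (4.5) the argument of that term is at most
$$\frac w8+\frac w8+\frac{4w}{100}-\Big(\frac12-\mu\Big)w\leqslant-\frac w5<-\eta. \tag{4.7}$$
The term then vanishes near the point. At most $2^{11}$ terms remain, and $\|\omega\|\leqslant2$ for each. Thus $b_2$ also satisfies (4.2) with an absolute $R$.

*The objective.* Let $\lambda=\beta+\mu(\frac12-\mu)$, so that $\beta\leqslant\lambda\leqslant2\beta$, and set
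$$D(u)=\frac\lambda2u^2+\frac{\lambda r}\beta\,\varphi\Big(\frac{u_h+u_{h+1}}2-u\Big).$$
Since $(u_h-u_{h+1})/2=\beta u_h/2\geqslant\nu/2$, we have $D(u)=\lambda u^2/2$ for $u\geqslant u_h$, and $D'(u_{h+1})=0$. Define
$$E(u,p)=D(u)+\tfrac\mu2\|p\|^2+\hat b_2(\gamma u,p)+H(z). \tag{4.8}$$
For small $\mu$ we have $D''\geqslant\gamma/2\geqslant\mu+R_2\gamma^2$. Lemma 4.1 then gives $\mu I\preceq\nabla^2E\preceq\Lambda_3I$, where $\Lambda_3$ is absolute and does not depend on $u_1$ or $\Lambda_2$. We now fix
$$\Lambda_2=\Lambda_0+\Lambda_3,\qquad u_1=\min\{c_0/2,\ 1/(4\Lambda_3)\}.$$

Consider the points $\xi_{ij}=(u_j,w_je_{ij})$ and $\xi^*=(u_{h+1},z^*)$. They have norm at most $2u_1$. At each of them $\rho(p)\leqslant\sqrt2\,\gamma u$, so $\hat b_2=b_2$ nearby.

All terms of (4.6) vanish near $\xi^*$, by (4.7). Hence $\nabla E(\xi^*)=0$, and $\|\nabla E\|\leqslant1$ on the ball of radius $2u_1$.

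At $\xi_{ij}$ with $j<h$, only the term $\omega_{ij}$ is nonzero. At $\xi_{i^*h}$, only the term $\omega_*$ is nonzero. In each case the argument is $w_j/2$. Differentiating (4.8), we obtain
$$\begin{aligned}\nabla E(\xi_{ij})&=\big(\beta u_j,\ w_j(e_{ij}-re_{i,j+1})\big)=\xi_{ij}-\xi_{i,j+1}\qquad(j<h),\\ \nabla E(\xi_{i^*h})&=\big(\beta u_h,\ w_he_{i^*h}-z^*\big)=\xi_{i^*h}-\xi^*.\end{aligned} \tag{4.9}$$

Apply lemma 3.1 with $\xi_i=\xi_{i1}$. The pair (3.1) equals $\big((u_1^2+w_1^2)^{1/2},\ \beta u_1^2+w_1^2\big)$ for every $i$. The function (3.2) gives a problem in $\mathcal F(\kappa)$, with $x^*=(0,\xi^*)$ and $\|x_1-x^*\|\leqslant3$.

The vector $\nabla E(0)$ is not random, because $w=0$ lies outside $\Omega$. Therefore $G$, the initial data and the rescaling of section 2 are not random either. The function $f$ depends on the random choices only through the terms of (4.4) and (4.6).

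*Proof of (a).* GLL($2i^*-1$) reaches $(0,\xi_{i^*1})$ after $2i^*+4$ evaluations, and its next trial stepsize is 1. By (4.9), unit steps lead along the path $i^*$ and reach $x^*$ after $h$ further evaluations. Successive gradients on the path have inner product $u_ju_{j+1}(\beta^2-r\mu)=0$, so (1.2) keeps returning the stepsize 1.

It remains to show that these steps are forced. We have $\beta^2u_j^2=rw_j^2$, and so $\|\nabla E(\xi_{i^*j})\|^2\leqslant3w_j^2$. No summand of (4.8) increases in a step with $j<h$, and $D$ decreases by
$$\tfrac\lambda2(1-r^2)u_j^2\geqslant\tfrac12\beta^2u_j^2\geqslant\tfrac14w_j^2.$$
In the last step, $D(u)$, $\frac\mu2\|v\|^2$ and $H(z)+\frac\mu2\|z\|^2$ all reach their minima, and $b_2$ decreases by $\varphi(w_h/2)\geqslant w_h^2/4$. Each step thus lowers $f$ by at least $\|g_k\|^2/12$. This proves (a).

*Proof of (b).* Say that a point exposes a coordinate of $z$ if $\rho(z)\leqslant4\nu$ and that coordinate has absolute value at least $\eta$. A point exposes at most $n_1=2^{10}+16\nu^2/\eta^2$ coordinates of $p$ in all. This number does not depend on $n_0$, and we take $n_0\geqslant8Nn_1$.

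The keys of a term of (4.4) are the $e'_j$ that occur in it. If $\rho(z)\leqslant4\nu$ and none of them is exposed, the argument of the term is at most $2\eta-\tau_J<-\eta$. If $\rho(z)>4\nu$, the cutoff vanishes near the point. Together with (4.7), this gives the following property.

($*$) A term of (4.4) or (4.6) contributes nothing to $f$ in a neighbourhood of any point that exposes none of its keys.

We run the method against a simulated oracle, which keeps a set of *revealed* keys. Initially these are the first keys of the chains. Given a point, the oracle reveals one further key in each unfinished chain whose last revealed key is exposed by the point. It then answers for the function obtained from $f$ by deleting the term $\omega_*$ and every term that has an unrevealed key.

The simulation uses neither $i^*$ nor any unrevealed key. Conditionally on its history and on the random choices of the method, these remain independent and uniform. Consider two events.

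*Event 1: one of the first $N$ points exposes a key that was unrevealed when the point was chosen.* An exposed coordinate in a block with an unrevealed key is that key with probability $1/n_0$. The event has probability at most $Nn_1/n_0\leqslant1/8$.

*Event 2: $e_{i^*h}$ is revealed during the first $N$ evaluations.* Each evaluation reveals at most $2^{10}$ keys in the $v$-space. At most $2^{10}N/(h-1)\leqslant m/8$ of the $m$ paths are therefore completely revealed. Since $i^*$ is independent of the simulation, the event has probability at most $1/8$.

Suppose that neither event occurs. Take a deleted term other than $\omega_*$. Its later key is unrevealed, and so is not exposed. Its earlier key, if it has one, was either unrevealed or the last revealed key of its chain when the point was chosen. In the first case that key is not exposed, since event 1 fails. In the second case it is not exposed either, since otherwise its successor would have been revealed. The key of $\omega_*$ is never revealed, and so is never exposed. By ($*$), every simulated answer agrees with the true one, including derivatives of all orders. The method thus chooses the same $N$ points on $f$ itself.

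At most $N+1<J$ keys in the $z$-space are revealed, so none of these points exposes $e'_J$. Each of them has $\rho(z)>4\nu$ or $|z_J|<\eta$. In both cases, using $r\geqslant1-\gamma\geqslant e^{-2\gamma}$,
$$\|x-x^*\|\geqslant\|z-z^*\|\geqslant\tfrac12\zeta r^J\geqslant\frac{u_1}{900}\,\gamma^{3/2}e^{-2\gamma(h+N+2)}.$$
Since $\gamma^2=\Lambda_2/\kappa$ and $\|x_1-x^*\|\leqslant3$, this gives (4.3). $\square$

**Theorem 4.3.** There are $\kappa_0,c_4,c_5$ such that, for all positive integers $K,T$, all $\kappa\geqslant\kappa_0$ and all $0<\varepsilon\leqslant1/\kappa$,
$$c_4W\leqslant N^*(\kappa,K,T,\varepsilon)\leqslant c_5W,\qquad W=\min\big\{KT,\ T^2,\ \sqrt\kappa\,\ln(1/\varepsilon)\big\}. \tag{4.10}$$
The lower bound remains true if evaluations supply derivatives of all orders and the successful memory is known to stop exactly at $x^*$ within $T$ evaluations.

*Proof.* All memories $M\geqslant T$ produce the same first $T$ points. Running GLL($M$) for $T$ evaluations for each $M\leqslant\min\{K,T\}$ therefore gives $N^*\leqslant\min\{KT,T^2\}$.

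After $k$ evaluations, Nesterov's accelerated method [14, section 2.2] gives a point $x$ with
$$f(x)-f(x^*)\leqslant\tfrac12(\kappa+1)\mu\,e^{-k/\sqrt\kappa}\,\|x_1-x^*\|^2.$$
By strong convexity and $\varepsilon\leqslant1/\kappa$, this point is an $\varepsilon$-solution once $k\geqslant4\sqrt\kappa\ln(1/\varepsilon)$. The upper bound follows.

For the lower bound, take $c_4=2^{-18}\min\{1,1/c_3\}$ and $N=\lfloor c_4W\rfloor$. We show that $N^*>N$. This is clear if $N=0$. Otherwise $T\geqslant2^9$, and we choose
$$m=\big\lceil\tfrac12\min\{K,T/4\}\big\rceil,\qquad h=1+\big\lceil2^{13}N/m\big\rceil.$$
Then $2m-1\leqslant K$ and $2m\leqslant T/4+2$. Since $m\geqslant\min\{K,T\}/8$, we also have $h\leqslant2+2^{16}c_4T\leqslant2+T/4$. Hence $2m+h+4\leqslant T$, and all the problems of proposition 4.2 belong to $\mathcal F(\kappa,K,T,\varepsilon)$.

Moreover $h+N\leqslant2^{14}N$, so that $c_3(h+N)/\sqrt\kappa\leqslant\frac18\ln(1/\varepsilon)$. The factor in (4.3) is thus at least
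$$c_2\kappa^{-3/4}\varepsilon^{1/8}\geqslant c_2\varepsilon^{7/8}>\varepsilon,$$
provided that $\kappa_0>c_2^{-8}$. On the random problem, any method finds an $\varepsilon$-solution within $N$ evaluations with probability at most $1/4$. The same then holds for at least one value of that problem. Therefore $N^*\geqslant N+1>c_4W$. $\square$

The quadratic loss already occurs at a fixed condition number. If $\kappa=\kappa_0$, $K\geqslant T$ and $\varepsilon$ is small enough, then (4.10) gives $N^*=\Theta(T^2)$.

The lower bound also applies to a gradient stopping test. Since $\|\nabla f(x)\|\leqslant\varepsilon\|g_1\|$ implies that $x$ is a $\kappa\varepsilon$-solution, the same order of evaluations is needed to meet this test when $\varepsilon\leqslant\kappa^{-2}$.

## 5. Concluding remarks

In the worst case, no choice of reference values can replace a good choice of $M$. A method that may restart, combine runs or use higher derivatives can bound the loss, but in the range of theorem 4.3 it improves on the better of two elementary strategies by at most a constant factor. This does not conflict with the experiments in [8]. It shows that a guarantee explaining them must use more than smoothness and strong convexity.

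The examples are specially constructed, their constants are small, and they are analysed in exact arithmetic. Theorem 4.3 uses a large dimension and assumes $\varepsilon\leqslant1/\kappa$; we have not determined $N^*$ in fixed dimension or for a fixed $\varepsilon$ as $\kappa\to\infty$.

The examples also rely on $f$ being far from quadratic. On a convex quadratic, every run stays in the Krylov spaces over which the conjugate gradient method minimizes $f$, so that method matches all memories at once in function value. It would be interesting to know how the cost of adaptation depends on a bound for the third derivatives.

## References

[1] S. Aaronson, S. Ben-David and R. Kothari, Separations in query complexity using cheat sheets, in: Proc. 48th ACM Symposium on Theory of Computing (2016).

[2] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

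[3] E.G. Birgin, J.M. Martínez and M. Raydan, Nonmonotone spectral projected gradient methods on convex sets, SIAM J. Optim. 10 (2000) 1196–1211.

[4] O. Burdakov, Y.H. Dai and N. Huang, Stabilized Barzilai–Borwein method, J. Comput. Math. 37 (2019) 916–936.

[5] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[6] Y. Carmon and O. Hinder, The price of adaptivity in stochastic convex optimization, Conference on Learning Theory (2024), arXiv:2402.10898.

[7] Y.H. Dai and R. Fletcher, Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming, Numer. Math. 100 (2005) 21–47.

[8] Y.H. Dai and H. Zhang, Adaptive two-point stepsize gradient algorithm, Numer. Algorithms 27 (2001) 377–385.

[9] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

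[10] W.W. Hager and H. Zhang, A new active set algorithm for box constrained optimization, SIAM J. Optim. 17 (2006) 526–557.

[11] M.Y. Kao, Y. Ma, M. Sipser and Y. Yin, Optimal constructions of hybrid algorithms, J. Algorithms 29 (1998) 142–164.

[12] D. Li and R. Sun, On a faster R-linear convergence rate of the Barzilai–Borwein method, arXiv:2101.00205 (2021).

[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course* (Kluwer, Boston, 2004).

[15] M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, SIAM J. Optim. 7 (1997) 26–33.

[16] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

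[17] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29 (2016).

[18] S. Yang and Y.X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839 (2026).

[19] H. Zhang and W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004) 1043–1056.
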